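# Nonparametric estimation of the conditional distribution with an unknown semi-norm: minimax rates, up to logarithms, in terms of the smoothness of the curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional distribution of a scalar response given a Hilbertian covariate from independent observations. This distribution is assumed to be Hölder, of exponent $b\le1$, for a semi-norm about which we know only that it is dominated by the norm. Under a non-degeneracy condition, we determine the minimax integrated squared error, up to logarithmic factors, from the Kolmogorov widths of the set of curves and its covering numbers for the semi-norm. A single cross-validated kernel estimator attains this rate without knowing either of them.

For widths of order $m^{-s}$ and covering numbers of order $h^{-k}$, the rate is $n^{-2b/(2b+\kappa)}$ with an explicit $\kappa>k$. With such covering numbers, ignorance of the semi-norm leaves the exponent unchanged if and only if the widths decrease faster than every power. If the semi-norm is Hilbertian, $ks\ge1$ is enough. We also obtain the dependence on the number of grid points for discretized curves, and rates for the conditional density derivatives, mode and quantiles.

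*Keywords:* Semi-metric choice, Conditional cumulative distribution, Functional index, Kernel estimator, Cross-validation, Minimax rate, Conditional mode, Conditional quantile.

*MSC:* 62G05, 62G20, 62R10.

## 1 Introduction

Kernel methods for functional data depend on a semi-metric, which governs both the bias and the small ball probabilities. Ferraty and Vieu [8] identified its choice as an open question. The single functional index model of Ferraty *et al.* [7] restricts the choice to the semi-metrics $|\langle\theta,x-x'\rangle|$, and Aït Saidi *et al.* [1] selected $\theta$ by cross-validation. Mahiddine *et al.* [13] obtained rates in this model for the conditional distribution, its derivatives, its mode and its quantiles. They view the index as a way of making the semi-metric data-driven, and they ask how to build the set of candidate indices and how to choose the bandwidth.

Other prescribed families have been studied. Timmermans *et al.* [17] cross-validated the weights of a parametrized semi-metric, Selk [15] the weights given to several covariates, and Shang [16] proposed a Bayesian selection. In $\mathbb R^p$, Conn and Li [6] proved an oracle inequality over bandwidth matrices, with a remainder of order $p^2/n$ up to logarithms. Verma and Branson [19] studied the sample complexity of Mahalanobis metrics for pairwise and classification losses.

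In the present work the semi-metric may be any semi-norm $d$ dominated by the Hilbert norm. After rescaling, and for a suitable Sobolev space, this covers semi-metrics based on indices, principal components, derivatives, point evaluations, and weighted $L^p$ or supremum norms. We ask how much accuracy is lost by not knowing $d$, for curves of a given smoothness.

Let $N(h)$ bound the covering number of the set of curves for $d$, and let $J(\eta)$ be the effective linear dimension of this set at resolution $\eta$, defined in (2.1). Suppose that the conditional distribution is $b$-Hölder for $d$, with $b\le 1$. When $d$ is known, the usual bound on the integrated squared error is $h^{2b}+N(h)/n$. We prove that, when $d$ is unknown, $N(h)$ has to be replaced by

$$\Psi(h)=\inf_{0<\eta\le h}\Big\{N(\eta)+J(\eta)+N(h)J(\eta)\frac{\eta^2}{h^2}\Big\}.\tag{1.1}$$

When $d$ is unknown but Hilbertian, it has to be replaced by

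$$\Psi_2(h)=N(h)+J\big(h/\sqrt{N(h)}\big).\tag{1.2}$$

Both statements hold up to logarithmic factors. The lower bounds need the non-degeneracy condition (A1), and they concern the least favourable law of the curves.

Suppose that $N(h)\asymp h^{-k}$ and that the curves have $s$ derivatives, and put $a=2/(2s+1)$. The rate is then $n^{-2b/(2b+\kappa)}$, with the following values of $\kappa$.

| Semi-norm | $\kappa$ for $k\ge a$ | $\kappa$ for $k\le a$ |
|---|---|---|
| known | $k$ | $k$ |
| unknown, Hilbertian | $\max\{k,\ a(k+2)/2\}$ | $a(k+2)/2$ |
| unknown, arbitrary | $k+ka/(k+2-a)$ | $a(k+2)/2$ |

The second scale $\eta$ in (1.1) is the main point. At scale $h$, a semi-norm can be replaced by about $N(h)$ single indices. Learning them separately costs $N(h)J(h)$, which gives the suboptimal value $k+a$. However, all these indices are almost constant on the cells of a finer partition, of scale $\eta$. They therefore lie in one small ellipsoid, which can be learned once at cost $J(\eta)$. Each index then costs only $J(\eta)\eta^2/h^2$. Our lower bound shows that no further polynomial saving is possible.

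The proofs use several classical ideas: the girth argument for greedy spanners [3], the determinant argument familiar from linear bandits [2], the perceptron and its second-order version [14, 5], sample compression [12], and random projections [11]. Adapting a metric by means of within-group scatter appears in Hastie and Tibshirani [10].

Section 2 gives the notations and conditions. Section 3 defines the estimator and proves the upper bounds. Section 4 contains the lower bounds and the explicit rates, and Section 5 the applications. The lemmas are proved in the Appendix.

## 2 General notations and conditions

Let $\mathcal H$ be a real separable Hilbert space. We observe $3n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal H\times\mathbb R$, where $n\ge2$. They are split into blocks $I_1,I_2,I_3$ of size $n$. Let $\mu$ be the law of $X$, and $F^x$ the conditional cumulative distribution function (*cond-cdf*) of $Y$ given $X=x$. Writing $\|\cdot\|_2$ for the norm of $L^2[0,1]$, we set

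$$\mathrm{ISE}(\widehat F)=\int\|\widehat F^x-F^x\|_2^2\,d\mu(x).$$

Fix $b\in(0,1]$, $L>0$, and a nonincreasing function $N:(0,1]\to\{2,3,\dots\}$. Fix also a nonincreasing sequence $(r_m)_{m\ge0}$ of nonnegative numbers, with $r_0\ge1$ and with $r_m=0$ whenever $m\ge\dim\mathcal H$. We assume that there are a Borel set $S$ and a semi-norm $d\le\|\cdot\|$ such that:

**(H1)** $\mu(S)\ge1-n^{-3}$, and for every $m\ge0$ there is a subspace $E_m$ of dimension at most $m$ with $\sup_{x\in S}\operatorname{dist}(x,E_m)\le r_m$.

**(H2)** For every $u\in(0,1]$, $S$ has a partition into at most $N(u)$ Borel cells of $d$-diameter at most $u$.

**(H3)** $\|F^x-F^{x'}\|_2\le L\,d(x-x')^b$ for all $x,x'\in S$.

For the results involving $\Psi_2$ we add:

**(H4)** $d$ is Hilbertian, that is, $d(z)=\|Az\|$ for an operator $A$ of norm at most 1.

For $\eta\in(0,1]$, put

$$J(\eta)=\min\{m\ge1:\ r_m^2\le m\eta^2\}.\tag{2.1}$$

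Then $J(\eta)\le2r_0^2/\eta^2$, and the functions $J,\Psi,\Psi_2$ are nonincreasing.

The letters $C,c$ denote positive constants. In the general statements they depend only on $b$, $L$, the kernel and the constant $c_0$ of (A1). In the corollaries they may also depend on the fixed parameters introduced there.

• **Comments on the assumptions**

Assumption (H1) bounds the Kolmogorov widths of $S$. A Sobolev ball of order $s$ in $L^2[0,1]$ has $r_m\asymp(m+1)^{-s}$. The exceptional probability $n^{-3}$ allows unbounded processes, with $S$ depending on $n$.

Assumption (H2) follows from a uniform small ball condition of the kind used in [13]. Indeed, if $\mu\{x':d(x-x')\le u\}\ge\phi(u)$ on $S$, a maximal $u/2$-separated subset of $S$ gives a partition into at most $1/\phi(u/4)$ cells. Assumption (H3) is the usual regularity condition.

## 3 Conditional cumulative distribution estimation

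### 3.1 The data-driven semi-metric

Our candidate semi-norms are built from the differences of observed curves,

$$\mathcal Z=\{\pm(X_j-X_i):\ i\in I_1,\ j\in I_2\}.$$

A *candidate* $T$ consists of an integer $l\in\mathbb Z$, a list $z_1,\dots,z_q$ of elements of $\mathcal Z$, and a list $w_1,\dots,w_\nu$ of nonempty sums of elements of $\mathcal Z$. Repetitions and empty lists are allowed. Its size is $|T|=1+|l|+e$, where $e$ is the total number of terms from $\mathcal Z$ that it uses. Put

$$V=2^lI+\sum_{i\le q}z_i\otimes z_i,\qquad\langle w,z\rangle_V=\langle w,V^{-1}z\rangle,$$

$$d_T(z)=\max\Big\{\|z\|_V,\ \tfrac12\max_{j\le\nu}|\langle w_j,z\rangle_V|\Big\}.\tag{3.1}$$

Thus $d_T$ combines one Mahalanobis norm with the single indices $V^{-1}w_j$.

A candidate is specified by a *code*, which records $l$, the signs and sample numbers of its terms, and the positions at which the sums begin. For given $l$ and $e$ there are at most $(2n^2)^e2^e$ codes. Hence at most $(4n^2)^j$ codes have size $j$.

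Let $K$ be a measurable kernel such that:

**(H5)** $K$ is bounded above and away from zero on $[0,1]$, and vanishes elsewhere.

With the convention $0/0=0$, define

$$\widehat F_T^x(y)=\frac{\sum_{i\in I_1}K(d_T(x-X_i))\,\mathbf 1_{\{Y_i\le y\}}}{\sum_{i\in I_1}K(d_T(x-X_i))}.$$

There is no separate bandwidth, because the scale is contained in $d_T$. Our estimator is $\widehat F=\widehat F_{\widehat T}$, where $\widehat T$ minimizes

$$CV(T)=\frac1n\sum_{i\in I_3}\big\|\mathbf 1_{\{Y_i\le\cdot\}}-\widehat F_T^{X_i}\big\|_2^2+\operatorname{pen}(T),\qquad\operatorname{pen}(T)=\frac{144\,|T|\log n}{n}.\tag{3.2}$$

Ties are broken by a fixed order on the codes. The estimator uses none of $d,S,N,(r_m),b,L$.

### 3.2 Rate of convergence

**Theorem 3.1.** *Assume (H1)–(H3) and (H5), and let $h\in(0,1]$. With probability at least $1-Cn^{-2}$,*

$$\mathrm{ISE}(\widehat F)\le C\log^3\!\Big(\frac{nr_0}h\Big)\Big\{h^{2b}+\frac{\Psi(h)}n\Big\}.$$

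*If (H4) also holds, $\Psi$ may be replaced by $\Psi_2$.*

Since $\sum n^{-2}<\infty$, these are almost complete rates. Since $\mathrm{ISE}\le1$, they also hold in expectation.

*Proof.* For $0<\eta\le h\le1$, an *$(\eta,h)$-system with parameters $(N_0,\nu,\omega)$* consists of a Borel set $S'\subset S$ with $\mu(S')\ge1-2n^{-3}$, a Borel partition of $S'$ into at most $N_0$ cells, and a set $\Theta$ of at most $\nu$ indices of norm at most 1. We require, for all $x,x'\in S'$:

(a) if $x$ and $x'$ are in the same cell, then $\max_{\theta\in\Theta}|\langle\theta,x-x'\rangle|\le\eta$;

(b) if $\max_{\theta\in\Theta}|\langle\theta,x-x'\rangle|\le3h$, then $\|F^x-F^{x'}\|_2\le\omega$.

A maximum over the empty set is zero. The first two lemmas produce such systems.

**Lemma 3.1.** *Under (H1)–(H3), for all $0<\eta\le h\le1$ and every integer $t\ge1$, there is an $(\eta,h)$-system with*

$$N_0=N(\eta),\qquad\nu=2N(h)^{1+1/t},\qquad\omega=L(8th)^b.$$

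**Lemma 3.2.** *Assume (H1)–(H4) and $N(h)\le n$, and let $\eta=h/\sqrt{N(h)}$. There is an $(\eta,\eta)$-system with*

$$N_0=N(h),\qquad\nu=\lceil4\log n\rceil,\qquad\omega=C(h\sqrt{\log n})^b.$$

The next lemma is the central step. It imitates a system on the sample by a short candidate.

**Lemma 3.3.** *Assume (H1). Fix an $(\eta,h)$-system, and suppose that the curves of the first two blocks lie in $S'$. For an absolute constant $C_1$, there is a candidate $T$ with*

$$|T|\le\ell:=C_1\log(2r_0/\eta)\,J(\eta)\big(1+\nu\eta^2/h^2\big)$$

*such that, for every $i\in I_1$ and every $x\in\{X_j:j\in I_2\}$,*

$$x,X_i\text{ are in the same cell}\ \Longrightarrow\ d_T(x-X_i)\le1\ \Longrightarrow\ \|F^x-F^{X_i}\|_2\le\omega.\tag{3.3}$$

**Lemma 3.4.** *Assume (H1) and (H5), and fix an $(\eta,h)$-system. With probability at least $1-Cn^{-2}$, some candidate with $|T|\le\ell$ satisfies*

$$\mathrm{ISE}(\widehat F_T)\le2\omega^2+C(N_0+\ell)\frac{\log n}n.$$

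**Lemma 3.5.** *With probability at least $1-n^{-2}$, all candidates $T$ satisfy*

$$\mathrm{ISE}(\widehat F)\le3\,\mathrm{ISE}(\widehat F_T)+4\operatorname{pen}(T).$$

By the last two lemmas, every system gives, with probability at least $1-Cn^{-2}$,

$$\mathrm{ISE}(\widehat F)\le C\Big\{\omega^2+(N_0+\ell)\frac{\log n}n\Big\}.\tag{3.4}$$

The theorem is trivial if $N(h)>n$, so suppose that $N(h)\le n$. At $\eta=h/\sqrt{N(h)}$ the last two terms in (1.1) are equal, and the first two can only increase as $\eta$ decreases. Restricting the infimum to $\eta\ge h/\sqrt{N(h)}$ therefore changes it by a factor of at most 2. In this range, $\log(2r_0/\eta)\le C\log(nr_0/h)$.

Apply (3.4) to the system of Lemma 3.1, with a nearly optimal $\eta$ in this range and $t=\lceil\log n\rceil$. Then $N(h)^{1/t}\le3$, and the first assertion follows. The second follows from (3.4) and Lemma 3.2. □

**Remark 3.1.** Taking $t=1$ and $\eta=h$ gives the bound $C\{h^{2b}+N(h)^2J(h)\log^2(nr_0/h)/n\}$. Suppose that $r_0$ is fixed and $\log N(h)\le Ch^{-\gamma}$. The same estimator then has error $O((\log n)^{-2b/\gamma})$, which is the usual order for a known semi-metric.

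## 4 Minimax rates

### 4.1 The general result

Let $\mathcal P$ be the set of laws satisfying (H1)–(H3), with $\mu(S)=1$, for some $S$ and $d$. Let $\mathcal P_2$ be the subset for which (H4) also holds. Put

$$R_n=\inf_{\widetilde F}\sup_{\mathcal P}\mathbb E\,\mathrm{ISE}(\widetilde F),\qquad\rho_n=\min\Big\{1,\ \inf_{0<h\le1}\Big(h^{2b}+\frac{\Psi(h)}n\Big)\Big\},$$

where the first infimum is over all estimators. Define $R_{n,2}$ and $\rho_{n,2}$ in the same way from $\mathcal P_2$ and $\Psi_2$.

For a lower bound, $N$ must not exceed what the widths permit. We assume:

**(A1)** There is $c_0>0$ such that, for every $h\in(0,1]$, some finite set with at least $c_0N(h)$ points, at mutual distances at least $c_0h$, satisfies the width bounds of (H1) and satisfies (H2) for $d=\|\cdot\|$.

This holds when $N(h)\asymp h^{-k}$ and $r_{\lceil k\rceil-1}>0$. To see it, take a compact subset of $\mathbb R^{\lceil k\rceil}$ with covering numbers of order $h^{-k}$, such as a cube or a product of Cantor sets. Shrink it by a small fixed factor $\gamma$, and take a maximal $\gamma h$-separated subset.

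**Theorem 4.1.** *Under (A1),*

$$\frac{c\,\rho_n}{\log n}\le R_n\le C\rho_n\log^3(nr_0),\qquad c\,\rho_{n,2}\le R_{n,2}\le C\rho_{n,2}\log^3(nr_0).$$

*Under (H5), the estimator $\widehat F$ attains both upper bounds.*

*Proof.* Since $\Psi$ and $\Psi_2$ are nonincreasing and at least 2, the infima over $h$ can be restricted to $h\ge n^{-1/(2b)}$ at the cost of a constant factor. The upper bounds then follow from Theorem 3.1.

For the lower bounds, call an integer $M$ *attainable at scale $h$* if there is a set of $M$ points that satisfies the width bounds and has the following property. For each labelling of the points by 0 and 1, there is a semi-norm $d\le\|\cdot\|$ satisfying (H2) on this set, for which points with different labels are at distance at least $\min(c_0,1/4)h$. Call $M$ *Hilbert-attainable* if these semi-norms can be taken Hilbertian.

**Lemma 4.1.** *If $M$ is attainable at scale $h$, then $R_n\ge c\min\{h^{2b},M/n\}$. If $M$ is Hilbert-attainable, the same bound holds for $R_{n,2}$.*

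**Lemma 4.2.** *Assume (A1), let $0<\eta\le h\le1$, and put $B(\eta)=N(h)J(\eta)\eta^2/h^2$. At scale $h$:*

*(i) some $M\ge c\min\{J(\eta),B(\eta)\}$ is Hilbert-attainable;*

*(ii) some $M\ge c\min\{N(\eta),B(\eta)/\log N(h)\}$ is attainable.*

Choose $h$ with $h^{2b}=\rho_n/2$, so that $\Psi(h)/n\ge\rho_n/2$. By (A1), some $M\ge c_0N(h)$ is Hilbert-attainable. This settles the case $N(h)>n$.

Otherwise, put $M_*=\Psi(h)/3$. Let $\eta$ be the first term of the sequence $h,h/2,h/4,\dots$ for which $N(\eta)+J(\eta)>M_*$. Such a term exists: if it did not, $J$ would be bounded, $B$ would tend to zero, and we would have $\Psi(h)\le M_*$.

If $\eta=h$, then $B(\eta)=N(h)J(h)\ge M_*/2$. If $\eta<h$, then $B(2\eta)\ge M_*$ by (1.1), and hence $B(\eta)\ge M_*/4$. In both cases, one of the two parts of Lemma 4.2 gives an attainable $M\ge c\Psi(h)/\log n$. Lemma 4.1 now yields the bound on $R_n$.

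For $R_{n,2}$, take $h^{2b}=\rho_{n,2}/2$ and $\eta=h/\sqrt{N(h)}$, so that $B(\eta)=J(\eta)$. By (A1) and Lemma 4.2(i), some $M\ge c\Psi_2(h)$ is Hilbert-attainable, and Lemma 4.1 applies again. □

### 4.2 Smooth curves

**Corollary 4.1.** *Let $r_m\asymp(m+1)^{-s}$ and $N(h)\asymp h^{-k}$, with $s,k>0$. Put $a=2/(2s+1)$ and $\bar k=\max(k,a)$. Up to powers of $\log n$, the risks $R_n$ and $R_{n,2}$ are of order $n^{-2b/(2b+\kappa)}$ and $n^{-2b/(2b+\kappa_2)}$, where*

$$\kappa=\frac{\bar k(k+2)}{\bar k+2-a},\qquad\kappa_2=\max\Big\{k,\frac{k+2}{2s+1}\Big\}.$$

*In particular $k<\kappa<k+a$, while $\kappa_2=k$ if and only if $ks\ge1$.*

*Proof.* We have $J(\eta)\asymp\eta^{-a}$, so the expression in (1.1) is of order $\eta^{-\bar k}+h^{-k-2}\eta^{2-a}$. Its two terms balance at $\eta=h^{(k+2)/(\bar k+2-a)}\le h$. Hence $\Psi(h)\asymp h^{-\kappa}$. Also $\Psi_2(h)\asymp h^{-k}+h^{-a(k+2)/2}$. Apply Theorem 4.1. □

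For example, take $k=2$, $b=1$ and $s=1/2$, the smoothness order of Brownian paths. An unknown Hilbertian semi-norm gives the rate $n^{-1/2}$, as a known one does. An arbitrary unknown semi-norm gives $n^{-3/7}$.

**Corollary 4.2.** *Let $N(h)\asymp h^{-k}$ with $k>0$, and let $(r_m)$ be a fixed sequence with $r_{\lceil k\rceil-1}>0$. Then $R_n=n^{-2b/(2b+k)+o(1)}$ if and only if $r_m=O(m^{-s})$ for every $s>0$.*

*Proof.* If the widths decrease faster than every power, then $J(h)=h^{-o(1)}$. Since $N(h)\le\Psi(h)\le3N(h)J(h)$, Theorem 4.1 gives the stated rate.

Otherwise there is an $s$ such that $r_m\ge m^{-s}$ for infinitely many $m$. Increase $s$, if necessary, so that $a=2/(2s+1)\le k$. For such an $m$, put $\eta=m^{-s-1/2}/2$. Then $J(\eta)>m\ge c\eta^{-a}$.

Define $h\ge\eta$ by $h^{k+2}=\eta^{k+2-a}$. Both $N(\eta)$ and $B(\eta)$ are at least $c\eta^{-k}=ch^{-\kappa}$, with $\kappa>k$ as in Corollary 4.1. For $n=\lceil h^{-2b-\kappa}\rceil$, Lemmas 4.1 and 4.2(ii) give $R_n\ge cn^{-2b/(2b+\kappa)}/\log n$. This holds for infinitely many $n$. □

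### 4.3 Discretized curves

Suppose that the covariate is a bounded curve recorded at $p$ points, with no smoothness assumption. We take $\mathcal H=\mathbb R^p$ and $r_m=\sqrt p$ for $m<p$, which covers $X\in[-1,1]^p$.

**Corollary 4.3.** *In this setting, let $N(h)\asymp h^{-k}$ and $0<k\le p\le n$. Uniformly in $p$, and up to powers of $\log n$,*

$$R_n\asymp\Big(\frac{p^{k/(k+2)}}n\Big)^{\frac{2b}{2b+k}}+\frac pn,\qquad R_{n,2}\asymp n^{-\frac{2b}{2b+k}}+\frac pn.$$

*Proof.* Here $J\equiv p$, and (A1) holds with $c_0$ independent of $p$. Balancing (1.1) at $\eta=hp^{-1/(k+2)}$ gives $\Psi(h)\asymp p+p^{k/(k+2)}h^{-k}$. Also $\Psi_2(h)\asymp p+h^{-k}$. Apply Theorem 4.1. □

An unknown Mahalanobis semi-norm therefore costs $p/n$, although it has about $p^2/2$ parameters. An arbitrary semi-norm also divides the effective sample size by $p^{k/(k+2)}$.

## 5 Applications

### 5.1 Successive derivatives of the conditional density

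Fix an integer $q\ge3$ and $L_1\ge3$. Let $\mathcal C_q$ be the set of distribution functions of laws with a density on $[0,1]$ that have $q$ continuous derivatives there, all bounded by $L_1$. We assume:

**(A2)** $F^x\in\mathcal C_q$ for all $x\in S$.

Let $\widetilde F^x$ be the first element of a fixed $L^2$-dense sequence in $\mathcal C_q$ that minimizes the distance to $\widehat F^x$ up to $1/n$. Put

$$\gamma_j=\frac{q-j}{q+1/2},\qquad\bar\rho_n=\rho_n\log^3(nr_0).$$

**Corollary 5.1.** *Assume (H5). For every law in $\mathcal P$ satisfying (A2), and for $0\le j<q$,*

$$\mathbb E\int\sup_{y\in[0,1]}\big|(\widetilde F^x)^{(j)}(y)-(F^x)^{(j)}(y)\big|^2d\mu(x)\le C\bar\rho_n^{\,\gamma_j}.$$

*Proof.* The function $G=\widetilde F^x-F^x$ has bounded $C^q$ norm, and $\|G\|_2\le2\|\widehat F^x-F^x\|_2+1/n$. The Gagliardo–Nirenberg inequality on $[0,1]$ states that $\|G^{(j)}\|_\infty\le C\|G\|_2^{\gamma_j}\|G\|_{C^q}^{1-\gamma_j}$. We conclude by Jensen's inequality and Theorem 3.1. □

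### 5.2 Conditional mode and conditional quantiles

Write $f^x$ and $\widetilde f^x$ for the densities of $F^x$ and $\widetilde F^x$. Fix $c_1\in(0,1/2]$, and consider the following conditions, for all $x\in S$:

**(A3)** The mode $\mathrm{Mo}(x)$ is interior, and $|(f^x)'(y)|\ge c_1|y-\mathrm{Mo}(x)|$ on $[0,1]$.

**(A4)** $f^x\ge c_1$ on $[0,1]$.

Let $\widehat{\mathrm{Mo}}(x)$ minimize $|(\widetilde f^x)'|$. For $\alpha\in(0,1)$, let $t_\alpha(x)$ and $\widehat t_\alpha(x)$ be the $\alpha$-quantiles of $F^x$ and $\widetilde F^x$.

**Corollary 5.2.** *Under the assumptions of Corollary 5.1,*

$$\mathbb E\int(\widehat{\mathrm{Mo}}-\mathrm{Mo})^2d\mu\le C\bar\rho_n^{\,\gamma_2}\ \text{ if (A3) holds},\qquad\mathbb E\int(\widehat t_\alpha-t_\alpha)^2d\mu\le C\bar\rho_n^{\,\gamma_0}\ \text{ if (A4) holds}.$$

*Under (A1), the minimax risk for each loss in Corollaries 5.1 and 5.2, over the laws in $\mathcal P$ satisfying (A2)–(A4), is at least $c\rho_n/\log n$.*

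*Proof.* The upper bounds follow from Corollary 5.1 and the inequalities

$$c_1|\widehat{\mathrm{Mo}}(x)-\mathrm{Mo}(x)|\le2\|(\widetilde f^x-f^x)'\|_\infty,\qquad c_1|\widehat t_\alpha(x)-t_\alpha(x)|\le\|\widetilde F^x-F^x\|_\infty.$$

The two conditional laws used in the proof of Lemma 4.1 satisfy (A2)–(A4). Their modes and $\alpha$-quantiles differ by at least $c\varepsilon$, and so does each derivative of their distribution functions, in supremum norm. That proof, and hence the lower bound of Theorem 4.1, applies to each of these losses. □

When $\rho_n$ is a power of $n$, the upper and lower exponents agree in the limit $q\to\infty$. We do not claim that the upper bounds are optimal for a fixed $q$.

### 5.3 The cross-validation method

Section 3 gives an answer to the practical questions of [13]. The candidate indices are sums of differences of observed curves, whitened by one common operator. Criterion (3.2) selects their number, their directions and the bandwidth together.

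The rule also benefits from a true single index. Suppose that (H1) and (H3) hold with $d(z)=|\langle\theta,z\rangle|$ and $\|\theta\|=1$. Slabs of width $h$ form an $(h,h)$-system with $\nu=1$. By (3.4), the error is then at most $h^{2b}+(r_0/h+J(h))/n$, up to logarithms.

These results concern statistical accuracy. The minimization of (3.2) is a combinatorial search, and we do not provide a polynomial-time algorithm for it.

## 6 Appendix

**Proof of Lemma 3.1.** Start with $\Theta=\emptyset$. Suppose that some pair $x,x'\in S$ satisfies

$$d(x-x')>8th\qquad\text{and}\qquad\max_{\theta\in\Theta}|\langle\theta,x-x'\rangle|\le3h.$$

By the Hahn–Banach and Riesz theorems, there is an index $\theta$ with $\langle\theta,x-x'\rangle=d(x-x')$ and $|\langle\theta,\cdot\rangle|\le d$. In particular $\|\theta\|\le1$. Add it to $\Theta$, and repeat as long as possible.

To count the steps, take the partition of (H2) at scale $h$. At each step, join the cells of $x$ and $x'$ by an edge. Suppose that the resulting multigraph has a cycle of length $g\le2t$, loops and double edges included. Let $\theta$ be the index of its earliest edge.

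The function $\langle\theta,\cdot\rangle$ varies by more than $8th$ across that edge. It varies by at most $3h$ across each of the other edges, since they were chosen later, and by at most $h$ inside each cell. Thus $8th<3h(g-1)+gh$, which is impossible.

A graph with at most $N$ vertices and no cycle of length at most $2t$ has at most $N(N^{1/t}+1)$ edges. Otherwise, repeated deletion of vertices of degree at most $N^{1/t}+1$ would leave a nonempty subgraph of larger minimum degree. In that subgraph, more than $N$ non-backtracking paths of length $t$ would start from one vertex, and their endpoints would be distinct.

The procedure therefore stops with $|\Theta|\le2N(h)^{1+1/t}$. Property (b) follows from the stopping rule and (H3). Since $|\langle\theta,\cdot\rangle|\le d$, property (a) holds for $S'=S$ with the partition of (H2) at scale $\eta$. □

**Proof of Lemma 3.2.** Write $N=N(h)$ and $\beta=2\sqrt\nu$, and note that $\nu\ge3$. Choose a centre in each cell of the partition at scale $h$, and let $\pi(x)$ be the centre of the cell of $x$. Let $g_1,\dots,g_\nu$ be independent standard Gaussian vectors in the span of the images of the centres under $A$. Put

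$$S'=\Big\{x\in S:\ \max_j|\langle g_j,A(x-\pi(x))\rangle|\le\beta h\Big\}.$$

Each of the following events fails with probability at most $1/4$.

1. $\max_j\|g_j\|\le\beta\sqrt N$. This follows from Markov's inequality, since $\mathbb E\|g_j\|^2\le N$.
2. $\max_j|\langle g_j,A(v-v')\rangle|\ge d(v-v')/2$ for all centres $v,v'$. The failure probability is at most $\frac12n^2(2/5)^\nu$.
3. $\mu(S\setminus S')\le n^{-3}$. Indeed $\mathbb E\mu(S\setminus S')\le2\nu e^{-2\nu}$ and $n^3\le e^{3\nu/4}$.

Fix a realization for which all three hold, and put $\theta_j=A^*g_j/(2\beta\sqrt N)$. These indices have norm at most 1, and (a) holds on $S'$.

Let $x,x'\in S'$ satisfy $\max_j|\langle\theta_j,x-x'\rangle|\le3\eta$. Then $\max_j|\langle g_j,A(\pi(x)-\pi(x'))\rangle|\le8\beta h$, so $d(x-x')\le16\beta h+2h$. Now (H3) gives (b). □

**Proof of Lemma 3.3.** *Step 1: the common ellipsoid.* Put $m=J(\eta)$ and $\lambda=\log(2r_0/\eta)$. Choose $l$ so that $\tau=2^l$ lies in $[16m\eta^2,32m\eta^2)$. Since $\eta^2\le m\eta^2\le2r_0^2$, we have $|l|\le C\lambda$.

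Let $\mathcal Z_0\subset\mathcal Z$ consist of the differences of two curves in the same cell. Start from $V=\tau I$. While some $z\in\mathcal Z_0$ has $\|z\|_V>1$, replace $V$ by $V+z\otimes z$.

After $q$ steps, write $V=\tau(I+G)$, where $G$ has finite rank. Each step multiplies $\det(I+G)$ by $1+\|z\|_V^2>2$. Hence $\log\det(I+G)\ge q\log2$.

By (H1), every selected $z$ has $\|z\|\le2r_0$ and $\operatorname{dist}(z,E_m)\le2r_m$. Thus each eigenvalue of $G$ is at most $4qr_0^2/\tau$. The sum of the eigenvalues beyond the $m$ largest is at most the trace of the compression of $G$ to $E_m^\perp$, which is at most $4qr_m^2/\tau\le q/4$. Consequently

$$q\log2\le m\log\Big(1+\frac qm\,\frac{r_0^2}{4\eta^2}\Big)+\frac q4.$$

Since $\log2>1/4$, this forces $q\le C\lambda m$, and the procedure stops. Using (a), we obtain for the final operator

$$\|z\|_V\le1\quad(z\in\mathcal Z_0),\qquad\langle\theta,V\theta\rangle\le\tau+q\eta^2\le C\lambda m\eta^2\quad(\theta\in\Theta).\tag{6.1}$$

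*Step 2: the indices.* Fix $\theta\in\Theta$ and put $v=V\theta/h$. Then $\langle v,z\rangle_V=\langle\theta,z\rangle/h$, and (6.1) gives $\|v\|_V^2\le C\lambda m\eta^2/h^2$.

Start from $w=0$. While some $z\in\mathcal Z$ has $\|z\|_V\le1$ and $\langle v-w,z\rangle_V>1$, replace $w$ by $w+z$. Each step lowers $\|v-w\|_V^2$ by more than 1, so there are at most $C\lambda m\eta^2/h^2$ steps. Since $\mathcal Z$ is symmetric, the final sum $w_\theta$ satisfies

$$\big|\langle\theta,z\rangle/h-\langle w_\theta,z\rangle_V\big|\le1\qquad\text{for all }z\in\mathcal Z\text{ with }\|z\|_V\le1.\tag{6.2}$$

*Step 3: conclusion.* Let $T$ consist of $l$, the list from Step 1, and the nonempty sums $w_\theta$. Its size is at most $\ell$ if $C_1$ is large enough.

If $z\in\mathcal Z_0$, then (a), (6.1) and (6.2) give $|\langle w_\theta,z\rangle_V|\le1+\eta/h\le2$. Hence $d_T(z)\le1$.

If $z\in\mathcal Z$ and $d_T(z)\le1$, then (6.2) gives $|\langle\theta,z\rangle|\le3h$ for every $\theta\in\Theta$. Property (b) completes the proof of (3.3). □

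**Proof of Lemma 3.4.** We may assume $\ell\le n/2$, since otherwise the bound is trivial. With probability at least $1-4n^{-2}$, the curves of the first two blocks lie in $S'$. On this event, let $T$ be the first candidate satisfying the conclusion of Lemma 3.3. It does not depend on the responses.

For any code, call $x\in S'$ *good* if (3.3) holds for $x$ and all $i\in I_1$. Fix a code of size at most $\ell$. Condition on the curves of $I_1$ and on those curves of $I_2$ that the code uses. The good set is then fixed, and at least $n/2$ curves of $I_2$ remain independent of it. If its measure is below $1-\delta$, they are all good with probability at most $e^{-n\delta/2}$.

There are at most $2(4n^2)^\ell$ such codes, and all curves of $I_2$ are good for $T$. Hence, outside an event of probability $n^{-2}$, the points that are not good for $T$ have measure at most $C\ell\log n/n$.

Call a cell $Q$ *heavy* if $\mu(Q)\ge24\log n/n$. The other cells have total measure at most $24N_0\log n/n$. By Chernoff's inequality, outside an event of probability $n^{-2}$, every heavy cell contains at least $n\mu(Q)/2$ curves of $I_1$.

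Let $x$ be a good point of a heavy cell $Q$, and let $W_i(x)$ be the kernel weights of $\widehat F_T^x$. By (3.3) and (H5), they sum to 1 and are at most $C/(n\mu(Q))$. We decompose

$$\widehat F_T^x(y)-F^x(y)=\sum_iW_i(x)\big(F^{X_i}(y)-F^x(y)\big)+\sum_iW_i(x)\big(\mathbf 1_{\{Y_i\le y\}}-F^{X_i}(y)\big).$$

By (3.3), the first sum has $L^2$ norm at most $\omega$.

Conditionally on the curves, Hoeffding's inequality shows that, for fixed $(x,y)$, the square of the second sum exceeds $C\log n/(n\mu(Q))$ with probability at most $n^{-3}$. By Fubini's theorem and Markov's inequality, the set of such pairs $(x,y)$ has product measure at most $1/n$, except with probability $n^{-2}$.

Integrate over the heavy cells, each of which contributes at most $C\log n/n$ through the second sum. Bounding the error by 1 on all the exceptional sets gives the result. □

**Proof of Lemma 3.5.** This is the standard penalized hold-out argument; see [4, 9]. Condition on the first two blocks. For $i\in I_3$, put

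$$\xi_i(T)=\|\mathbf 1_{\{Y_i\le\cdot\}}-\widehat F_T^{X_i}\|_2^2-\|\mathbf 1_{\{Y_i\le\cdot\}}-F^{X_i}\|_2^2,\qquad\Lambda_T=\mathrm{ISE}(\widehat F_T).$$

Then $|\xi_i|\le1$, $\mathbb E\xi_i=\Lambda_T$ and $\mathbb E\xi_i^2\le4\Lambda_T$. For the average $\bar\xi(T)$, Bernstein's inequality gives

$$\mathbb P\big(|\bar\xi(T)-\Lambda_T|>\Lambda_T/2+\operatorname{pen}(T)\big)\le2e^{-n\operatorname{pen}(T)/18}=2n^{-8|T|}.$$

The sum of these probabilities over all codes is at most $2\sum_{j\ge1}(4n^{-6})^j\le n^{-2}$. Outside these events,

$$\tfrac12\Lambda_{\widehat T}\le\bar\xi(\widehat T)+\operatorname{pen}(\widehat T)\le\bar\xi(T)+\operatorname{pen}(T)\le\tfrac32\Lambda_T+2\operatorname{pen}(T).\qquad\square$$

**Proof of Lemma 4.1.** Let $X$ be uniform on the $M$ points. At a point with label $\sigma\in\{0,1\}$, let $Y$ have the density

$$f_\sigma(y)=\tfrac{13}{12}-(y-\tfrac12)^2+\sigma\varepsilon(e^y-e+1),\qquad y\in[0,1],$$

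where $\varepsilon^2=c\min\{h^{2b},M/n\}$ with $c$ small. Then $f_\sigma\ge1/2$ and $f_\sigma''\le-1$, and $f_\sigma$ and all its derivatives are bounded by 3.

The two distribution functions are at $L^2$ distance of order $\varepsilon$. So each labelling defines a law satisfying (H3) for the corresponding semi-norm. This law belongs to $\mathcal P$, or to $\mathcal P_2$ in the Hilbertian case.

Changing one label changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\varepsilon^2/M\le1/2$. By Pinsker's inequality, any rule then misidentifies each label with probability at least $1/4$ under the uniform prior on labellings. This is Assouad's argument [18].

Given an estimator, decode the label of each point by choosing the nearer of the two distribution functions. Each wrong label contributes at least $c\varepsilon^2/M$ to the integrated loss. The average risk is therefore at least $c\varepsilon^2$. □

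**Proof of Lemma 4.2.** Write $J=J(\eta)$. We have $r_{J-1}\ge\eta\sqrt{J/2}$, by (2.1) if $J\ge2$ and because $r_0\ge1$ if $J=1$. Also $\dim\mathcal H\ge J$. Any subset of the ball of radius $\eta\sqrt{J/2}$ in a $J$-dimensional subspace satisfies the width bounds: take $E_m=\{0\}$ for $m<J$, and the whole subspace for $m\ge J$.

Both parts use the same construction. Take unit vectors $a_1,\dots,a_P\in\mathbb R^q$ and the canonical basis $e_1,\dots,e_D$ of $\mathbb R^D$. Define $M=PD$ points

$$x_{il}=\tfrac h2\sqrt D\;a_i\otimes e_l\in\mathbb R^{qD}.$$

They satisfy the width bounds provided that

$$qD\le J,\qquad D\le J\eta^2/h^2.\tag{6.3}$$

Given labels $\sigma_{il}\in\{0,1\}$, put $\theta_j=D^{-1/2}a_j\otimes\sum_l\sigma_{jl}e_l$. Then $\|\theta_j\|\le1$ and

$$\langle\theta_j,x_{il}\rangle=\tfrac h2\langle a_i,a_j\rangle\,\sigma_{jl}.\tag{6.4}$$

Group the points into at most $P+1$ classes: one containing all points labelled 0, and, for each $i$, one containing the points $x_{il}$ labelled 1.

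*(i)* If $J\eta^2/h^2<1$, then $B(\eta)<N(h)$ and (A1) suffices. Otherwise take

$$D=\lfloor J\eta^2/h^2\rfloor,\qquad P=q=\min\{N(h)-1,\lfloor J/D\rfloor\},$$

and let the $a_i$ be orthonormal. Then (6.3) holds and $PD\ge\frac14\min\{J,B(\eta)\}$.

The $\theta_j$ are orthogonal, so $d(z)=(\sum_j\langle\theta_j,z\rangle^2)^{1/2}$ is Hilbertian and at most $\|z\|$. By (6.4), each class has $d$-diameter zero and the whole set has diameter at most $h$. Since $P+1\le N(h)$, (H2) holds. Points with different labels are at distance $h/2$.

*(ii)* Take

$$P=N(h)-1,\qquad q=\lceil16(h/\eta)^2\log N(h)\rceil.$$

Then $(h/\eta)^2\le q\le18(h/\eta)^2\log N(h)$. If $J<q$, we have $B(\eta)\le18N(h)\log N(h)$, and (A1) suffices. Otherwise take

$$D=\min\{\lfloor J/q\rfloor,\lfloor N(\eta)/P\rfloor\}\ge1.$$

Then (6.3) holds, and

$$c\min\{N(\eta),B(\eta)/\log N(h)\}\le PD\le N(\eta).$$

Choose the $a_i$ so that $|\langle a_i,a_j\rangle|\le\eta/(2h)$ for $i\ne j$. Such vectors exist: for independent uniform vectors in $\{\pm q^{-1/2}\}^q$, Hoeffding's inequality bounds the failure probability for each pair by $2N(h)^{-2}$, and there are fewer than $N(h)^2/2$ pairs.

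Let $d(z)=\max_j|\langle\theta_j,z\rangle|$, so that $d\le\|\cdot\|$. By (6.4),

$$\langle\theta_i,x_{il}\rangle=\tfrac h2\sigma_{il},\qquad|\langle\theta_j,x_{il}\rangle|\le\eta/4\quad(j\ne i).$$

Points with different labels are therefore at distance at least $h/2-\eta/4\ge h/4$. It remains to check (H2) at every scale $u$.

- If $u\ge h$, one cell suffices, because the whole set has diameter at most $3h/4$.
- If $\eta\le u<h$, use the classes. They have diameter at most $\eta/2$, and there are at most $P+1=N(h)\le N(u)$ of them.
- If $u<\eta$, use the singletons. There are $PD\le N(\eta)\le N(u)$ of them. □
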